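# A Short Proof of the Sampling Complexity Bound for Semidefinite Affine Rank Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the theorem of Molybog and Lavaei on how many semidefinite relaxations suffice to recover a positive semidefinite matrix of given rank from generic linear measurements. We deduce it from one inequality on the kernel of the measurement map. A single list of objectives, counted by volume in two ways, gives both bounds of the theorem. The proof uses no duality, no matrix factorization charts and no perturbation estimate for pseudoinverses. It also gives slightly more: the list depends on neither the measured values nor the condition number of the solution, and one exponent decreases by one.

## Introduction

Let $\mathbf M_1,\dots,\mathbf M_m$ belong to the space $\mathbb S_n$ of real symmetric $n\times n$ matrices, let $\mathbf y\in\mathbb R^m$, and let $1\le k\le n$. The *Semidefinite Affine Rank Feasibility (SARF)* problem is

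$$
\begin{aligned}
&\text{find} && \mathbf X\in\mathbb S_n\\
&\text{subject to} && \langle \mathbf M_r,\mathbf X\rangle=y_r,\quad r=1,\dots,m,\\
&&& \mathbf X\succeq0,\quad \operatorname{rank}\mathbf X=k.
\end{aligned}\tag{1}
$$

Its rank-one case arises in phase retrieval (Candès, Strohmer, and Voroninski, 2013) and in state estimation for power grids (Zhang, Madani, and Lavaei, 2018).

Under a restricted isometry assumption, one convex program solves the problem (Recht, Fazel, and Parrilo, 2010). For measurements that are merely generic, with $m>k(2n-k)$, Ashraphijuo, Madani, and Lavaei (2016) show that finitely many semidefinite programs (SDPs) suffice. Theorem 1 of Molybog and Lavaei (2019) bounds their number by

$$
\min\Big\{C_1^{\,k(n-k)},\ C_2^{\,\frac{n(n+1)}2-m+1}\Big\}.\tag{2}
$$

Both constants depend on $k$ and $\{\mathbf M_r\}$. The second also depends on $\|\mathbf y\|_2$ and on a bound $\kappa$ for the ratio $\sigma_1/\sigma_k$ of singular values of the solution.

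Theirs is the only earlier proof of (2) known to us. It invokes strong duality, builds a dual vector from the pseudoinverse of a Jacobian in Cholesky coordinates, and estimates the spectrum of the dual matrix. It then covers the possible solutions in two different ways. One of these requires rescaling the feasible affine space and proving a Lipschitz bound for $\mathbf X\mapsto\mathbf X\mathbf X^+$, which is where $\mathbf y$ and $\kappa$ enter. Cifuentes et al. (2022) develop a related dual analysis for quadratic programs.

We avoid all these steps by covering the *objectives*, viewed as linear functionals on the kernel of the measurement map. These functionals form a bounded set in a space of dimension $\frac{n(n+1)}2-m$, so the second bound becomes immediate.

The tools are classical. Lemma 1 is a null-space argument of the kind used for trace minimization by Oymak and Hassibi (2010) and by Candès, Strohmer, and Voroninski (2013, Lemma 2.1), the latter following Gross (2011). We also prove the genericity statement and the Grassmannian estimate that the earlier proof takes from the literature. The first is a dimension count as in Balan, Casazza, and Edidin (2006) and Wang and Xu (2019). The second follows the exponential-map method of Szarek (1982, 1998).

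### Notation

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. We write

$$
\mathcal A(\mathbf X)=[\langle\mathbf M_r,\mathbf X\rangle]_{r=1}^m,\qquad \mathcal K=\ker\mathcal A\subseteq\mathbb S_n,\qquad d=\dim\mathcal K .
$$

The orthogonal projection of $\mathbf W\in\mathbb S_n$ onto $\mathcal K$ is $\mathbf W_{\mathcal K}$. The symbol $\mathcal G$ denotes the set of $n\times n$ orthogonal projection matrices of rank $n-k$, a compact manifold of dimension $k(n-k)$. For $\mathbf Q\in\mathcal G$, the subspace

$$
T_{\mathbf Q}=\{\mathbf W\in\mathbb S_n:\mathbf Q\mathbf W\mathbf Q=\mathbf 0\}
$$

has dimension $k(n-k)+\frac{k(k+1)}2$. It is the tangent space to the rank-$k$ symmetric matrices at $\mathbf I-\mathbf Q$.

## Problem Formulation

We use the setting of Molybog and Lavaei (2019), in which the matrices $\mathbf M_r$ are fixed and $\mathbf y$ varies. As there, redundant measurements are discarded, so that $d=\frac{n(n+1)}2-m$. Each $\mathbf N\in\mathcal G$ defines an **SDP relaxation**

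$$
\underset{\mathbf X\in\mathbb S_n}{\text{minimize}}\ \ \langle\mathbf N,\mathbf X\rangle\qquad\text{subject to}\quad \mathcal A(\mathbf X)=\mathbf y,\quad \mathbf X\succeq0.\tag{3}
$$

A matrix $\mathbf X^*\succeq0$ is **recoverable** through $\mathbf N$ if it is the unique minimizer of (3) for $\mathbf y=\mathcal A(\mathbf X^*)$. We seek a short list of objectives such that every solution of every instance of (1) is recoverable through one of them.

## Main Results

The measurements enter our bound through the number

$$
\rho=\min\{\|\mathbf Q\mathbf Z\mathbf Q\|:\ \mathbf Q\in\mathcal G,\ \mathbf Z\in\mathcal K,\ \|\mathbf Z\|=1\},
$$

with $\rho=1$ if $\mathcal K=\{\mathbf 0\}$. By compactness, $\rho>0$ exactly when $\mathcal A$ is injective on every $T_{\mathbf Q}$. This is the nonsingularity on which (2) rests. Molybog and Lavaei obtain it by assuming that $m>k(2n-k)$ and that the measurements are generic in the following sense.

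**Definition 1.** *A property of the measurements is generic if it holds on an open dense set of tuples $(\mathbf M_1,\dots,\mathbf M_m)\in(\mathbb S_n)^m$.*

**Theorem 1.** *If $m\ge 2k(n-k)+\frac{k(k+1)}2$, and in particular if $m>k(2n-k)$, then $\rho>0$ for generic measurements. Whenever $\rho>0$, there is a set $\mathcal N\subseteq\mathcal G$, depending only on $k$ and $\{\mathbf M_r\}$, with*

$$
|\mathcal N|\le\min\Big\{C_1^{\,k(n-k)},\ C_2^{\,\frac{n(n+1)}2-m}\Big\},\qquad C_1=1+\frac{9\sqrt k}{\rho},\quad C_2=1+\frac{\sqrt{2k}}{\rho},
$$

*such that every positive semidefinite matrix of rank at most $k$ is recoverable through a member of $\mathcal N$.*

*Proof.* We use the results of the section "Proofs". The first assertion is Lemma 2. For the second, call a subset of $\mathcal G$ **separated** if any two distinct members satisfy

$$
\|\mathbf N_{\mathcal K}-\mathbf N'_{\mathcal K}\|\ge\rho .
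$$

By Theorems 2 and 3, every separated set obeys the stated bound. Let $\mathcal N$ be one of largest size. Given $\mathbf X^*\succeq0$ of rank at most $k$, choose $\mathbf Q\in\mathcal G$ with $\mathbf Q\mathbf X^*=\mathbf 0$. By maximality, $\|\mathbf N_{\mathcal K}-\mathbf Q_{\mathcal K}\|<\rho$ for some $\mathbf N\in\mathcal N$. By Lemma 1, $\mathbf X^*$ is recoverable through $\mathbf N$. $\square$

Since $C_2\ge1$, Theorem 1 implies (2) for all $\kappa$ and $\mathbf y$ at once. The list also detects infeasibility, because (1) has a solution exactly when one of the relaxations returns a matrix of rank $k$. The section "Comparison of Constants" shows that the explicit constants of the earlier paper follow as well.

**Corollary 1.** *If $\rho>0$ and $m\ge\frac{n(n+1)}2-\log p(n)$ for a polynomial $p$, then $p(n)^{\log C_2}$ relaxations suffice. This number is polynomial in $n$ as long as $\sqrt k/\rho$ stays bounded.*

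## Proofs

The first lemma is the only fact about semidefinite programs that we need.

**Lemma 1.** *Let $\mathbf X^*\succeq0$ and $\mathbf Q,\mathbf N\in\mathcal G$. If $\mathbf Q\mathbf X^*=\mathbf 0$ and $\|\mathbf N_{\mathcal K}-\mathbf Q_{\mathcal K}\|<\rho$, then $\mathbf X^*$ is recoverable through $\mathbf N$.*

*Proof.* Any other feasible point is $\mathbf X^*+\mathbf Z\succeq0$ with $\mathbf 0\ne\mathbf Z\in\mathcal K$. The matrix $\mathbf Q\mathbf Z\mathbf Q=\mathbf Q(\mathbf X^*+\mathbf Z)\mathbf Q$ is positive semidefinite, so its trace is at least its Frobenius norm. The objective therefore increases by

$$
\langle\mathbf N,\mathbf Z\rangle=\operatorname{trace}(\mathbf Q\mathbf Z\mathbf Q)+\langle\mathbf N_{\mathcal K}-\mathbf Q_{\mathcal K},\mathbf Z\rangle\ \ge\ \big(\rho-\|\mathbf N_{\mathcal K}-\mathbf Q_{\mathcal K}\|\big)\|\mathbf Z\|>0.\qquad\square
$$

**Lemma 2.** *If $m\ge m_0:=2k(n-k)+\frac{k(k+1)}2$, then the tuples with $\rho=0$ form a closed null set in $(\mathbb S_n)^m$. Its complement is thus open and dense.*

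*Proof.* Consider all $(\mathbf Q,\mathbf Z,\mathbf M_1,\dots,\mathbf M_m)$ such that $\mathbf Q\in\mathcal G$, $\mathbf Z$ is a unit vector of $T_{\mathbf Q}$, and each $\mathbf M_r$ is orthogonal to $\mathbf Z$. They form a vector bundle over a sphere bundle over $\mathcal G$, hence a smooth manifold of dimension

$$
(m_0-1)+m(\dim\mathbb S_n-1)<m\dim\mathbb S_n .
$$

The set $\{\rho=0\}$ is the image of this manifold under the smooth map that forgets $(\mathbf Q,\mathbf Z)$, so it has measure zero. It is closed because the pairs $(\mathbf Q,\mathbf Z)$ range over a compact set. $\square$

Note that $m_0\le k(2n-k)$, since $\frac{k(k+1)}2\le k^2$. It remains to count separated sets when $\rho>0$, for which we use the usual volume argument.

**Lemma 3.** *In a Euclidean space of dimension $p$, a set whose distinct points have distances in $[\varepsilon,D]$, where $\varepsilon>0$, has at most $(1+D/\varepsilon)^p$ elements.*

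*Proof.* The open balls of diameter $\varepsilon$ centred at the points are disjoint, and their union has diameter at most $D+\varepsilon$. By the isodiametric inequality, the volume of a set is at most that of a ball of the same diameter (Evans and Gariepy, 1992, Section 2.2). Comparing volumes gives the claim. $\square$

The isodiametric inequality affects only the numerical constants. Enclosing the union in a ball of radius $D+\varepsilon/2$ already gives $(1+2D/\varepsilon)^p$.

**Theorem 2.** *A separated set has at most $(1+\sqrt{2k}/\rho)^{d}$ elements.*

*Proof.* For $\mathbf N,\mathbf N'\in\mathcal G$, we have

$$
\|\mathbf N-\mathbf N'\|^2=2k-2\langle\mathbf I-\mathbf N,\mathbf I-\mathbf N'\rangle\le2k .
$$

Hence the points $\mathbf N_{\mathcal K}\in\mathcal K$ have distances in $[\rho,\sqrt{2k}]$, and Lemma 3 applies. $\square$

**Theorem 3.** *A separated set has at most $(1+9\sqrt k/\rho)^{k(n-k)}$ elements.*

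*Proof.* Let $\mathbf Q_0=\operatorname{diag}(\mathbf 0_k,\mathbf I_{n-k})$. Let $\mathcal S$ be the $k(n-k)$-dimensional space of skew-symmetric matrices whose two diagonal blocks, of sizes $k$ and $n-k$, vanish.

Given $\mathbf N\in\mathcal G$, take orthonormal bases $\{\mathbf u_i\}$ of $\ker\mathbf Q_0$ and $\{\mathbf v_i\}$ of $\ker\mathbf N$. By the singular value decomposition of $[\mathbf u_i^T\mathbf v_j]$, we may assume that $\mathbf u_i^T\mathbf v_j=\delta_{ij}\cos\theta_i$ with $\theta_i\in[0,\pi/2]$. Then $\mathbf v_i=\cos\theta_i\,\mathbf u_i+\sin\theta_i\,\mathbf w_i$, where the vectors $\mathbf w_i$ with $\theta_i>0$ are orthonormal and lie in the range of $\mathbf Q_0$. Put

$$
\mathbf S=\sum_{i:\,\theta_i>0}\theta_i(\mathbf w_i\mathbf u_i^T-\mathbf u_i\mathbf w_i^T)\in\mathcal S .
$$

The rotation $e^{\mathbf S}$ takes each $\mathbf u_i$ to $\mathbf v_i$, so $\mathbf N=e^{\mathbf S}\mathbf Q_0e^{-\mathbf S}$. Moreover, $\|\mathbf S\|^2=2\sum_i\theta_i^2\le k\pi^2/2$.

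Let $\mathbf S,\mathbf S'$ correspond to distinct members $\mathbf N,\mathbf N'$ of a separated set. Exponentials of skew-symmetric matrices are orthogonal, and therefore

$$
\rho\le\|\mathbf N-\mathbf N'\|\le2\|e^{\mathbf S}-e^{\mathbf S'}\|
=2\Big\|\int_0^1e^{t\mathbf S}(\mathbf S-\mathbf S')e^{(1-t)\mathbf S'}dt\Big\|\le2\|\mathbf S-\mathbf S'\| .
$$

The points $\mathbf S\in\mathcal S$ thus have distances in $[\rho/2,\pi\sqrt{2k}]$. Lemma 3 and the inequality $2\sqrt2\,\pi<9$ finish the proof. $\square$

## Comparison of Constants

This section is not needed for Theorem 1. It translates $\rho$ into the coordinates of Molybog and Lavaei (2019), whose Theorems 2 and 3 state the explicit bounds

$$
\left(\frac{3\kappa\sqrt k}{r(\mathbf H)}\,\frac{\max\{\|\mathbf y\|_2^2,1\}}{\min\{\|\mathbf y\|_2^2,1\}}\right)^{d+1}
\qquad\text{and}\qquad
\left(\frac{C\sqrt k}{r(\mathbf H)}\right)^{k(n-k)}\tag{4}
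$$

with $C$ an absolute constant. Here the $r$-th column of $\mathbf H$ lists the lower triangular entries of $\mathbf M_r$. The columns are taken to be orthonormal, which can be arranged without changing $\mathcal K$.

To recall $r(\mathbf H)$, let $\mathcal L$ be the space of lower triangular $n\times k$ matrices. Its dimension equals $\dim T_{\mathbf Q}$ and is at most $m$ in the range considered. Let $\mathbf Y\in\mathcal L$ have orthonormal columns, and let $\boldsymbol\Pi$ be the permutation matrix that moves a chosen set of $k$ indices to the front. Then $r(\mathbf H)$ is the minimum, over all such pairs, of

$$
\sigma(\mathbf Y,\boldsymbol\Pi)=\min_{\mathbf V\in\mathcal L,\ \|\mathbf V\|=1}\big\|[\langle\boldsymbol\Pi\mathbf M_r\boldsymbol\Pi^T\mathbf Y,\mathbf V\rangle]_{r=1}^m\big\|_2 .
$$

Read literally, this minimum is zero for $2\le k<n$. Indeed, for $\mathbf Y=[\mathbf e_2,\dots,\mathbf e_{k+1}]$, the $(3,1)$ and $(2,2)$ entries of $\mathbf M\mathbf Y$ coincide for every symmetric $\mathbf M$. To avoid a vacuous comparison, we allow the most favourable coordinates at each point and set

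$$
\hat r=\inf_{\mathbf Q\in\mathcal G}\ \sup\big\{\sigma(\mathbf Y,\boldsymbol\Pi):\ \boldsymbol\Pi^T\mathbf Y\mathbf Y^T\boldsymbol\Pi=\mathbf I-\mathbf Q\big\}\ \ge\ r(\mathbf H).
$$

**Lemma 4.** *We have $\hat r\le1$ and $\hat r\le\sqrt2\,\rho$.*

*Proof.* Assume that $\hat r>0$. Fix $\mathbf Q$ and a corresponding pair with $\sigma=\sigma(\mathbf Y,\boldsymbol\Pi)>0$. The linear map

$$
\mathbf V\mapsto\mathbf W=\tfrac12\boldsymbol\Pi^T(\mathbf V\mathbf Y^T+\mathbf Y\mathbf V^T)\boldsymbol\Pi
$$

sends $\mathcal L$ into $T_{\mathbf Q}$ and satisfies $\|\mathcal A(\mathbf W)\|_2\ge\sigma\|\mathbf V\|\ge\sigma\|\mathbf W\|$. It is injective, hence onto, since the dimensions agree.

For any $\mathbf W\in\mathbb S_n$, we also have $\mathcal A(\mathbf W)=\mathbf H^T\mathbf w$, where $\mathbf w$ lists the lower triangular entries of $\mathbf W$ with the off-diagonal ones doubled. Taking the supremum over pairs gives

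$$
\hat r\|\mathbf W\|\le\|\mathcal A(\mathbf W)\|_2\le\|\mathbf w\|_2\le\sqrt2\,\|\mathbf W\|,\tag{5}
$$

where the first inequality holds on every $T_{\mathbf Q}$ and the others on all of $\mathbb S_n$. The choice $\mathbf W=\mathbf e_1\mathbf e_1^T\in T_{\mathbf Q_0}$ yields $\hat r\le1$. This also proves the second claim when $\rho=1$.

If $\rho<1$, let $(\mathbf Q,\mathbf Z)$ attain the minimum defining $\rho$, and put $\mathbf W=\mathbf Z-\mathbf Q\mathbf Z\mathbf Q\in T_{\mathbf Q}$. Then $\langle\mathbf W,\mathbf Z\rangle=\|\mathbf W\|^2=1-\rho^2>0$. Consequently, $\mathbf W-\|\mathbf W\|^2\mathbf Z$ has norm $\rho\|\mathbf W\|$, and it has the same image under $\mathcal A$ as $\mathbf W$. By (5), $\hat r\|\mathbf W\|\le\sqrt2\,\rho\|\mathbf W\|$. $\square$

It follows that $C_2\le3\sqrt k/\hat r$ and $C_1\le14\sqrt k/\hat r$. Since $\kappa\ge1$ whenever an admissible solution exists, Theorem 1 implies both bounds in (4) with $C=14$, even with $\hat r$ in place of $r(\mathbf H)$.

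## Conclusion

An objective acts on the relaxation (3) only through its component in the kernel of the measurements. Any maximal family whose components are $\rho$-separated therefore solves every instance of the SARF problem, and two volume counts give the Molybog–Lavaei bound. As in the original theorem, the constants depend on the measurements, and the cost of constructing the list is not counted. Two questions are not addressed here:

- How small is $\rho$ for random measurements when $m$ is close to $m_0$?
- For which measurements must the shortest list be exponentially long?
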